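# Short Key Digests for Frequency Mining Imply Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the frequency mining protocol of Yang, Zhong and Wright, each of $n$ customers publishes independently generated keys, downloads two group elements that summarize all the keys, and sends one message to a miner. Protocols built on generic key exchange make her download many keys instead. In this paper, we ask how short the download can be before key exchange stops being enough.

We answer this up to the growth rate of the download, for always-correct schemes with this communication pattern and semi-honest privacy. Let $\lambda$ be the security parameter. If all customers download the same digest, then a digest of $O(n\log\lambda)$ bits implies *oblivious transfer*, even when no customer colludes with the miner. If digests may differ and $t$ customers collude, the threshold is $\kappa\log\lambda$, for an explicit $\kappa=\kappa(n,t,\lambda)$. Both thresholds are sharp for black-box reductions: there is an oracle model in which every asymptotically larger download suffices and oblivious transfer does not exist.

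We also obtain private information retrieval with short answers from short common digests and, under a stronger privacy requirement, collision-resistant hashing.

## 1 Introduction

Adding private numbers is among the easiest tasks in secure computation. If every two customers share a random mask, one can add it to her input and the other can subtract it. Non-interactive key exchange supplies such masks [KDK11, BIK+17]. There is no apparent need for oblivious transfer (OT), the primitive that suffices for all semi-honest secure computation [GMW87].

The protocol of Yang, Zhong and Wright [YZW05] has a feature that pairwise masking lacks. Customer $U_i$ publishes $g^{x_i}$ and $g^{y_i}$. She downloads only the products $X=\prod_j g^{x_j}$ and $Y=\prod_j g^{y_j}$, and submits her bit $d_i$ as $(g^{d_i}X^{y_i},Y^{x_i})$. Under the decisional Diffie–Hellman assumption, this is private against the miner and $n-2$ customers. Two group elements thus do the work of $n$ keys.

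We call such a summary a *digest*. It is natural to ask whether short digests are a convenience that any key exchange could be made to offer, or a stronger cryptographic capability. We show that they are a stronger capability, and we find the length at which the change occurs.

### 1.1 Related Work

Chor and Kushilevitz [CK93] bound the number of messages in information-theoretically private addition. Bell et al. [BBG+20] reduce the cost of pairwise masking with a sparse random graph, which we reuse in Section 3. The closest lower bounds that we know concern related primitives. Damgård and Yakoubov [DY20] bound the ciphertext size of ad hoc threshold encryption built from idealized key exchange. For registration-based encryption, which also compresses independent keys, there are bounds on updates [MQR22] and separations from particular assumptions [HMQS23]. Hoover, Persiano and Yeo [HPY26] bound the communication of secure computation with a random oracle. We know of no earlier result that derives OT from the download length of a summation protocol.

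Di Crescenzo, Malkin and Ostrovsky [DMO00] derive OT from private information retrieval, using the fact that a short message says little about a random position. We apply that idea to keys. We also use the amplification method of [DKS99] and the density-restoring partition of [GPW17].

Public-key encryption was separated from OT by Gertner et al. [GKM+00]; see also [MMP14]. We need a separation for *non-interactive* key exchange. We prove one by combining their testable public keys with the learner of Barak and Mahmoody [BM09].

### 1.2 Our Contribution

Suppose that $t\le n-2$ customers are corrupted. The probability that $k$ random customers, other than a given honest one, are all corrupted is
$$p(k)=\binom tk\Big/\binom{n-1}k .$$
Let $\kappa$ be the least $k$ with $p(k)<1/\lambda$, so $1\le\kappa\le t+1$. If the number $h=n-t$ of honest customers is at most $n/2$, then $\kappa=\Theta(\min\{n,(n/h)\log\lambda\})$.

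For always-correct schemes with independent keys, one download and one submitted message, we prove the following about the digest length in bits.

| Digests | Implies semi-honest OT | Possible in an oracle model without OT |
|---|---|---|
| common, any $t\ge0$ | $O(n\log\lambda)$ | $\omega(n\log\lambda)$ |
| personal | $O(\kappa\log\lambda)$ | $\omega(\kappa\log\lambda)$ |

The implications assume no algebraic structure. Keys, uploads and public parameters may have any polynomial length, and in the second row it is enough that one customer has a short digest.

Section 2 proves the implications, and Section 3 proves that they are sharp. Section 4 treats information retrieval and hashing, and Section 5 concludes.

## 2 Oblivious Transfer from Frequency Mining

### 2.1 Problem Formulation

The parameters $n\ge2$, $t\le n-2$ and $c$ are polynomially bounded, efficiently computable functions of $\lambda$. Logarithms are binary. A *frequency mining scheme* consists of five polynomial-time algorithms, used as follows.

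1. Public parameters $pp\leftarrow\mathsf{Setup}(1^\lambda)$ are given to everyone.
2. Each $U_i$ independently runs $(pk_i,sk_i)\leftarrow\mathsf{Gen}(pp,i)$ and publishes $pk_i$.
3. $U_i$ downloads the digest $D_i=\mathsf{Agg}(pp,i,pk_1,\dots,pk_n)\in\{0,1\}^c$.
4. $U_i$, holding a bit $d_i$, sends $m_i\leftarrow\mathsf{Enc}(pp,i,sk_i,D_i,d_i)$.
5. The miner applies $\mathsf{Dec}$ to $pp$, the public keys and the messages. The result is always $\sum_i d_i$.

The algorithm $\mathsf{Agg}$ is deterministic; any coins that it needs can be placed in $pp$. The digest is *common* if it does not depend on $i$, and *personal* in general.

### 2.2 Definition of Privacy

The view of the miner and a fixed set $I$ of customers consists of $pp$, all public keys, all messages, and the coins of $I$.

**DEFINITION 1.** *A scheme is $t$-private if, for all $|I|\le t$ and all pairs of input vectors that agree on $I$ and have the same sum, the two views are computationally indistinguishable.*

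Distinguishers are nonuniform. This is the indistinguishability form of the definition in [YZW05].

In OT, Alice holds bits $s_0,s_1$, Bob holds a bit $\beta$, and Bob outputs $s_\beta$ except with negligible probability. Both follow the protocol. Alice's view must hide $\beta$, and Bob's must hide $s_{1-\beta}$.

An *oracle model* is a distribution over oracles available to all algorithms. There, distinguishers may compute without limit but make polynomially many queries, and probabilities include the choice of the oracle.

The *overlap* of distributions $P,Q$ is $\sum_x\min(P(x),Q(x))$, which is one minus their statistical distance. Applying a function to both cannot decrease it.

### 2.3 Protocol

We construct OT through a weaker object.

**DEFINITION 2.** *A $\delta$-channel is a three-message protocol in which Alice has a bit $s$, used only in her last message, and Bob has a mode, open or closed. We require:*

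1. *In open mode, Bob always outputs $s$.*
2. *In closed mode, Bob's views for $s=0$ and $s=1$ are indistinguishable.*
3. *Alice's views in the two modes have overlap at least $\delta$.*

**LEMMA 2.1.** *A $\delta$-channel with $\delta\ge1/\mathrm{poly}(\lambda)$ gives a three-message OT.*

*Proof:* Let $R=\lceil\lambda/\delta^2\rceil$. Alice picks random bits $z_1,\dots,z_R$ with XOR $s_0$. Bob picks random bits $\beta_1,\dots,\beta_R$ with XOR $\beta$. For each $r$, in parallel, they run two channels, numbered 0 and 1, carrying $z_r$ and $z_r\oplus s_0\oplus s_1$. Bob opens channel $\beta_r$ and closes the other. The opened bits are uniform subject to having XOR $s_\beta$.

A hybrid argument replaces every closed bit by 0, after which Bob's view depends only on $\beta$ and $s_\beta$.

Let $V_{r,0},V_{r,1}$ be the laws of Alice's view of pair $r$ for the two values of $\beta_r$. Their overlap is at least $\delta^2$. The difference of her complete views for $\beta=0,1$ is $2^{1-R}\bigotimes_r(V_{r,0}-V_{r,1})$. So their distance is at most $(1-\delta^2)^R\le e^{-\lambda}$. ∎

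Our channels are shown in Figures 1 and 2. Alice plays $U_1$ and Bob plays the miner. Bob can read Alice's bit when he has filled certain positions with keys of his own, and Alice cannot be sure whether he has done so. A *pool* for a position is a list of $N$ independent key pairs for that position.

> **Alice** generates $pp$ and the keys of $U_1$, and picks a random $j\in\{2,\dots,n\}$. She generates one key pair for position $j$ and a pool for every position $i\notin\{1,j\}$. She sends $pp$, $j$ and all public keys.
>
> **Bob** selects a random key from each pool. In position $j$ he uses Alice's key if closed, and a fresh key of his own if open. He sends the digest $D$.
>
> **Alice** sends the message of $U_1$ on input $s$. For every key in every pool, she sends its message on input 0. All messages use $D$. She sends nothing for position $j$.

*Figure 1: Channel from a Common Digest.*

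> **Alice** generates $pp$ and the keys of $U_1$, and picks a random $H\subseteq\{2,\dots,n\}$ of size $n-1-t$. She generates a pool for every position in $H$. She sends $pp$, $H$ and all public keys.
>
> **Bob** generates his own keys for the other $t$ positions. In each position of $H$ he uses a random key from the pool if closed, and a fresh key of his own if open. He sends $D_1$.
>
> **Alice** sends the message of $U_1$ on input $s$.

*Figure 2: Channel from a Personal Digest.*

**LEMMA 2.2.** *Figure 1 satisfies conditions 1 and 2 if the scheme is 0-private and has a common digest. Figure 2 satisfies them if the scheme is $t$-private.*

*Proof:* In open mode, Bob computes messages on input 0 for the keys he owns. He then has a message for every position, and $\mathsf{Dec}$ returns $s$.

For closed mode, let $j=\min H$ in Figure 2. Consider an execution of the scheme with $d_1=s$, $d_j=1-s$ and all other inputs 0. The sum is 1 for both values of $s$. Let $I$ be empty in Figure 1, and let it be Bob's $t$ positions in Figure 2.

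The view of the miner and $I$ suffices to generate Bob's view. Place the honest public keys at random places in their pools, and generate the remaining pool keys afresh. In Figure 1, also compute the messages of these remaining keys from $D$. Omit the messages that Alice does not send. Condition 2 now follows from Definition 1. ∎

### 2.4 Privacy Analysis

It remains to prove condition 3. We fix the coins of $\mathsf{Setup}$ and of $U_1$, and identify a key pair with its coins, a uniform element of a finite set $\Omega$.

**THEOREM 2.1.** *A 0-private scheme with a common digest of $c=O(n\log\lambda)$ bits implies OT.*

*Proof:* Use Figure 1 with $N=2^{\lceil c/(n-1)\rceil+2}$, which is polynomial in $\lambda$.

Consider an auxiliary experiment. Let $P$ be a table with a pool for *every* position $2,\dots,n$. Let $b_2,\dots,b_n$ be uniform in $[N]$, and let $D$ be the digest of the keys $P_{i,b_i}$. The $b_i$ are independent given $P$, so
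$$\sum_{i=2}^n I(b_i;D\mid P)\le H(D)\le c .$$
Let $j$ be a uniform position, and let $b^*$ be uniform in $[N]$ and independent of everything else. The relative entropy of $(j,P,b_j,D)$ from $(j,P,b^*,D)$ is the average of the terms above, hence at most $c/(n-1)$.

The Bretagnolle–Huber inequality [Tsy09, Lemma 2.6] states that relative entropy at most $K$ bits implies overlap at least $2^{-K}/2$. Our two tuples therefore have overlap at least $2/N$.

Apply the map
$$(j,P,a,D)\mapsto(j,\ P\text{ without pool }j,\ P_{j,a},\ D).$$
The first tuple becomes Alice's view in closed mode. The second, conditioned on $b^*\ne b_j$, becomes her view in open mode. This conditioning changes its law by at most $1/N$. We thus have a $(1/N)$-channel, and Lemma 2.1 applies. ∎

A personal digest may contain some keys verbatim, and Alice then recognizes the mode whenever $H$ contains one of their positions. The next proof shows that, in effect, fewer than $\kappa$ positions are exposed in this way.

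**THEOREM 2.2.** *A $t$-private scheme in which $U_1$ has a digest of $c=O(\kappa\log\lambda)$ bits implies OT, whatever the lengths of the other digests.*

*Proof:* Use Figure 2 with $B=2^{\lceil(c+1)/\kappa\rceil}$ and $N=2nB$, both polynomial in $\lambda$. Let $K=(K_2,\dots,K_n)$ be the keys that Bob uses. In either mode, $K$ has the uniform law $\mu$ on $\Omega^{n-1}$, and it determines $D_1$.

We partition each fiber of $D_1$ as in [GPW17]. While the remaining portion $R$ of the fiber is nonempty, take a maximal set $J$ of positions such that, for some $z$,
$$\Pr_{K\in R}[K_J=z]\ge(B/|\Omega|)^{|J|}.$$
The empty set always qualifies. Remove the part $C=\{K\in R:K_J=z\}$, and call $J$ its fixed set. Maximality gives, for all $S$ disjoint from $J$ and all $z'$,
$$\Pr_{K\in C}[K_S=z']\le(B/|\Omega|)^{|S|}.\tag{1}$$

Since $\mu(C)\le|\Omega|^{-|J|}$, we also have $\mu(R)\le B^{-|J|}$. Within a fiber, all parts with $|J|\ge\kappa$ lie in the set $R$ that remained when the first of them was removed. Their total measure over all fibers is therefore at most $2^cB^{-\kappa}\le1/2$.

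The partition does not depend on $H$. If $|J|<\kappa$, then $H$ avoids $J$ with probability $p(|J|)\ge1/\lambda$. Fix such a part $C$ and such an $H$.

Let $f$ be the density of $K_H$, for uniform $K\in C$, relative to the uniform law on $\Omega^H$. Let $f_S$ be the corresponding density for $S\subseteq H$. Write $P$ for the pools and $P[b]$ for the keys selected by $b\in[N]^H$.

In open mode, $\Pr[K\in C\mid P]=\mu(C)$. In closed mode, this probability is $\mu(C)L(P)$, where
$$L(P)=\mathbb E_b\,f(P[b]).$$
Clearly $\mathbb E L=1$. If $b$ and $b'$ agree exactly on $S$, then by (1),
$$\mathbb E_P\,f(P[b])f(P[b'])=\mathbb E f_S^2\le B^{|S|}.$$
Averaging over $b,b'$ gives
$$\mathbb EL^2\le\Big(1+\frac{B-1}N\Big)^{|H|}\le e^{1/2}<2 .$$
Hence $\mathbb E|L-1|\le1$, and $\mathbb E\min(L,1)\ge1/2$.

Summing over the parts and averaging over $H$, the two laws of the triple $(H,P,\text{part containing }K)$ have overlap at least $\frac12\cdot\frac1\lambda\cdot\frac12$. This triple determines Alice's view. We thus have a $1/(4\lambda)$-channel, and Lemma 2.1 applies. ∎

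Alice runs $\mathsf{Setup}$ herself, so the resulting OT needs no trusted setup. The overlap bounds hold for every fixed oracle, and the reductions use the scheme and the distinguisher as black boxes. Both theorems therefore hold in every oracle model.

## 3 Frequency Mining without Oblivious Transfer

### 3.1 An Oracle for Key Exchange

For each $\ell\ge1$, let $G:\{0,1\}^\ell\to\{0,1\}^{2\ell}$ be a random injection. Let $F$ be an independent random function from ordered pairs of $2\ell$-bit strings to $\ell$-bit strings. We call $x$ the secret key of the public key $G(x)$. The oracle $\mathcal O$ answers three kinds of queries:

- $G(x)$;
- $T(y)$, which is 1 if $y$ is in the image of $G$ and 0 otherwise;
- $\mathsf{Key}(x,y,y')$, which is $F(y,y')$ if $G(x)\in\{y,y'\}$ and $\bot$ otherwise.

### 3.2 A Protocol above the Thresholds

**THEOREM 3.1.** *Relative to $\mathcal O$, for all sufficiently large $\lambda$, there is an $(n-2)$-private scheme with a common digest of any length $c=\omega(n\log\lambda)$. There is also a $t$-private scheme with personal digests of any length $c=\omega(\kappa\log\lambda)$.*

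*Proof:* We use pairwise masking on a directed graph, with some $\ell=\omega(\log\lambda)$. Customer $U_i$ picks $x_i\in\{0,1\}^\ell$, publishes $y_i=G(x_i)$, downloads her neighbors' keys, and sends
$$m_i=d_i+\sum_{i\to j}F(y_i,y_j)-\sum_{j\to i}F(y_j,y_i)\pmod{2^\ell}.$$
The messages always add up to $\sum_i d_i$, since $2^\ell>n$.

The keys are distinct except with probability $n^22^{-\ell}$. Even given the image of $G$, a distinguisher making polynomially many queries finds an honest $x_i$ only with negligible probability. Until it does, it cannot query the mask on any edge between honest customers. If these edges connect the honest customers, their messages are uniform subject to their sum, which gives privacy.

For a common digest, take the complete graph and $\ell=\lfloor c/2n\rfloor$, and let the digest list all the keys.

For personal digests, put
$$r=\Big\lfloor\sqrt{c/(4\kappa\lceil\log\lambda\rceil)}\Big\rfloor=\omega(1),\qquad \ell=r\lceil\log\lambda\rceil,\qquad k=\min(r\kappa,n-1).$$
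As in [BBG+20], let $pp$ be a random cyclic order, and join each customer to her $k$ successors. She downloads at most $4k\ell\le c$ bits.

The honest customers are connected unless one of them has only corrupted successors, which has probability at most $np(k)$. We have $p(n-1)=0$. The ratios $p(i+1)/p(i)$ decrease until $p$ vanishes, so $p(r\kappa)\le p(\kappa)^r<\lambda^{-r}$ when $r\kappa\le n-1$. Thus $np(k)$ is negligible. ∎

### 3.3 Protocol Analysis

**THEOREM 3.2.** *There is no OT relative to $\mathcal O$, with any polynomial number of rounds.*

*Proof:* We construct a record that both parties can compute and that makes their views nearly independent. The difficulty is that the record may not contain a value of $F$ available to only one party.

Run a candidate protocol on uniform inputs. A party *holds* $y$ if one of its own $G$-queries has returned $y$. Replace each $\mathsf{Key}$ query by a $G$-query followed, when permitted, by a lookup of $F$. A party then looks up a pair only if it holds an entry of that pair. By padding, assume a fixed schedule of messages and queries, with $q$ queries in total.

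Let $\varepsilon=\varepsilon_0/q^2$ for a small constant $\varepsilon_0$, and let $Z=\lceil2q/\varepsilon^2\rceil$. Choose $\ell_0=O(\log(q/\varepsilon))$ with $(q+Z)^22^{-\ell_0}\le\varepsilon$. All oracle answers for $\ell<\ell_0$ can be found with polynomially many queries. We fix them, treat them as public, and ignore such queries below.

*The record.* Secret keys, public keys and pairs are three types of *items*. A $G$-query *touches* its argument and its answer, while a test or lookup touches its argument. At most $2q$ items are touched.

An imaginary referee keeps a record $w$ of the time, the messages, and the results of *opening* items:

- To open a secret key $x$, he records $y=G(x)$. Then $y$ is also open, and is called *free*.
- To open a public key $y$, he records $T(y)$ and which parties hold $y$. He aborts unless the number of holders equals $T(y)$. A holder is called the *owner*.
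- To open a pair, he opens any unopened entry. An open pair is *shared* if an entry is free, or if Alice owns one entry and Bob the other. He records its $F$-value as soon as it becomes shared.

The current state is *good* if no unopened item has been touched by both parties. Let $\mu_w$ be the law of the two views $(a,b)$, given $w$ and goodness.

After each protocol step, while some unopened item has $\mu_w$-probability at least $\varepsilon$ of having been touched, the referee chooses the first such item and opens it. He aborts if $\mu_w$ is undefined or if he makes a $Z$-th choice. His choices depend only on $w$.

*Claim 1. Whenever the referee finishes without aborting, $\mu_w$ is within distance $O(q\varepsilon)$ of a product distribution.*

Consider views $a$ and $b$ that each occur in the support of $\mu_w$, and let $E$ be the set of such pairs touching no common unopened item. Each of these views agrees with $w$. Moreover, a party holds an open, non-free key only if it is the owner. Otherwise, by injectivity, both parties would have touched its unopened secret key.

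Let $(a,b)\in E$. The triple $(a,b,w)$ occurs exactly when the parties have the stated coins and the oracle gives the listed answers. These answers cannot conflict, because every item touched by both views is open. Specifically, a common secret key has a recorded image, and a common public key has a recorded test value. A key held by both parties is free. A pair looked up by both is shared, so its value is recorded.

At length $\ell$, put $M=2^\ell$. Suppose the answers prescribe $u$ values of $G$, place $v$ further keys in its image, and place $z$ keys outside it. In falling factorials, this has probability
$$\frac{(M-u)_v\,(M^2-M)_z}{(M^2)_{u+v+z}}=\Big(1\pm O\big(\tfrac{(u+v+z)^2}{M}\big)\Big)M^{-2u-v}.$$
Each value of $F$ contributes a factor $1/M$.

Every value of $G$ or $F$ not recorded in $w$ belongs to only one view. The $v$ further keys are unopened, since an open valid key is free or held. Each of them is therefore also determined by one view alone. It follows that
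$$\Pr[a,b,w]=(1\pm O(\varepsilon))\,\varphi_w(a)\,\psi_w(b)\qquad\text{on }E$$
for some functions $\varphi_w,\psi_w$. So $\mu_w$ is within a factor $1\pm O(\varepsilon)$ of a product distribution $\nu$ conditioned on $E$.

We finish with the graph argument of [BM09]. Let $e=\nu(E)$, and let $\deg(a)$ and $\deg(b)$ be the $\nu$-measures of the neighborhoods in $E$. Under $\nu$ conditioned on $E$, each unopened item is touched with probability at most $2\varepsilon$. Thus, with $\gamma=4q\varepsilon$, every $a$ satisfies
$$\sum_{b:(a,b)\notin E}\nu(b)\deg(b)\le\gamma e.\tag{2}$$
The symmetric inequality gives
$$\deg(b)\ge\sum_{a:(a,b)\in E}\nu(a)\deg(a)\ge(1-\gamma)e .$$
Substituting in (2) yields $1-\deg(a)\le\gamma/(1-\gamma)$. Hence $e\ge1-O(q\varepsilon)$, proving the claim.

*Claim 2. With probability $1-O(q^2\varepsilon)$, the state is always good and the referee never aborts.*

An *accident* is a test that returns 1 on a key not returned by any earlier $G$-query, including the referee's. Before the first accident, each test causes one with probability at most $2^{1-\ell_0}$. The total probability is $O(\varepsilon)$.

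Only a party's query can destroy goodness, say Alice's. One possibility is that its argument is an unopened item touched by Bob. The argument is determined by her view, so Claim 1 bounds this probability by $O(q\varepsilon)$. The other possibility is that $G$, on a secret key nobody has queried, returns a key that Bob has tested. That test was an accident. Summing over the queries gives $O(q^2\varepsilon)$.

In a good state $\mu_w$ is defined, and a wrong number of holders requires an accident. Finally, each item chosen in a good state has been touched with conditional probability at least $\varepsilon$. The expected number of such choices is therefore at most $2q/\varepsilon$. By Markov's inequality, it reaches $Z$ with probability at most $\varepsilon$. This proves the claim.

*The attack.* In the executions of Claim 2, either party can reconstruct $w$ afterwards with polynomially many queries. It can evaluate $G$ and $T$. A valid key being opened has exactly one holder, and the party knows whether it was that holder at the time. It also knows the secret key of an entry of every shared pair, so it can obtain the recorded values of $F$.

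By the two claims, the final triple $(w,a,b)$ is within $O(\varepsilon_0)$ of a law in which $a$ and $b$ are independent given $w$. In that law, put
$$\pi_i=\Pr[\beta=i\mid w],\qquad \eta_i=\min_v\Pr[s_i\ne v\mid w].$$
Given $w$, Bob's output is wrong with probability at least $\pi_0\eta_0+\pi_1\eta_1$. Alice can guess $\beta$ with error $\min(\pi_0,\pi_1)$, and Bob can guess $s_{1-\beta}$ with error $\pi_0\eta_1+\pi_1\eta_0$. Since $0\le\eta_i\le1/2$,
$$\min(\pi_0,\pi_1)+(\pi_0\eta_1+\pi_1\eta_0)\le\tfrac12+(\pi_0\eta_0+\pi_1\eta_1).$$
In the real protocol, the two guessing errors therefore total at most $1/2+O(\varepsilon_0)+o(1)$. Privacy requires each to be at least $1/2-o(1)$, a contradiction for small $\varepsilon_0$. ∎

Thus no argument valid in all oracle models can extend Theorem 2.1 or Theorem 2.2 to an asymptotically longer digest.

## 4 Extension to Other Cryptographic Primitives

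### 4.1 Private Information Retrieval

**THEOREM 4.1.** *Suppose a 0-private scheme has a common digest of $c$ bits, and let $k=\omega(\log\lambda)$ be polynomially bounded. Then a client holding $z\in\{0,1\}^{n-1}$ can learn $\langle z,x\rangle\bmod2$ from a semi-honest server holding $x\in\{0,1\}^{n-1}$. The protocol has four messages, hides $z$, and has the server send $kc+1$ bits.*

Unit vectors $z$ give private information retrieval. The server's communication can be made sublinear when $c=o(n/\log\lambda)$. We do not claim that the client's is.

*Proof:* Index $x$ and $z$ by $2,\dots,n$. For each $r\in[k]$, the client generates fresh parameters, one key for position 1, and keys labeled 0 and 1 for every other position. She sends the public parts. The server selects key $x_j$ in position $j$ and returns the $k$ digests.

The client picks bits $u^r_1,u^r_{j,0},u^r_{j,1}$ uniformly, subject to
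$$\bigoplus_r(u^r_{j,0}\oplus u^r_{j,1})=z_j\qquad\text{for every }j.$$
She sends the message of each key on its bit. The server decodes $S_r=u_1^r+\sum_ju^r_{j,x_j}$ and returns $\sum_rS_r\bmod2$. Adding $\sum_r(u_1^r+\sum_ju^r_{j,0})$ modulo 2 gives the answer.

The unselected bits are uniform whatever $z$ is, and we condition on them. By 0-privacy and a hybrid over $r$, the server's view can be simulated from these bits and the sums $S_r$.

The selected bits form a $k\times n$ matrix, uniform subject to prescribed parities of columns $2,\dots,n$. Columns 1 and $j$ differ except with probability $2^{-k}$. Swapping their entries in the first row where they differ is an involution. It flips the parity of column $j$ and preserves all row sums. Hence changing $z$ changes the law of $(S_1,\dots,S_k)$ by at most $n2^{-k}$. ∎

### 4.2 Collision-Resistant Hashing

Call a scheme *private against chosen keys* if Definition 1 holds even when corrupted customers choose their key-generation coins after seeing $pp$ and the honest public keys. The protocol of [YZW05] has this property, because changing the corrupted exponents multiplies each honest message by known powers of public keys. The following proof is in the spirit of [IKO05].

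**THEOREM 4.2.** *Suppose a scheme is $(n-2)$-private against chosen keys, and $U_1$ has a digest of $c=O(n\log\lambda)$ bits. Then collision-resistant hash functions exist.*

*Proof:* Let $N=2^{\lceil2c/(n-1)\rceil}$. The hash key contains $pp$, $pk_1$, and the public keys of a pool for every other position. The hash of $b\in[N]^{n-1}$ is the digest $D_1$ of the selected keys. This maps at least $2c$ bits to $c$ bits.

Suppose collisions can be found with probability $\varepsilon$. Choose a random position $j$ and index $a$, and leave only $U_1$ and $U_j$ honest. Put $pk_j$ at index $a$ of pool $j$, and generate all other pool keys with known coins. With probability at least $\varepsilon/(nN)$, we obtain a collision $(b,b')$ with $b_j=a\ne b'_j$.

In that case, give the corrupted customers the keys selected by $b$, and receive $m_1$. This is also a valid message for the keys selected by $b'$, whose secret keys in positions $2,\dots,n$ we know. Running those positions on input 0 and decoding reveals $d_1$. In all other cases, guess at random. This distinguishes $(d_1,d_j)=(0,1)$ from $(1,0)$, so $\varepsilon$ is negligible. ∎

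## 5 Conclusion

For always-correct frequency mining with one download and one submitted message, a common digest of $O(n\log\lambda)$ bits or a personal digest of $O(\kappa\log\lambda)$ bits implies OT. Above these lengths, ideal key exchange suffices and does not yield OT.

Our reductions use the fact that a customer has published only her key when the digest is computed. A first open question is whether short downloads still imply OT when the set-up has further rounds. A second is whether OT and collision-resistant hashing together suffice for short digests.
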